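# Size-Change Termination by Continuity in the Untyped λ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decidable termination analysis for untyped call-by-value λ-terms with regular sets of inputs. It extends the size-change analysis of Jones and Bohr by a second way for a thread to make progress. Along such a thread closures grow, and termination follows from continuity instead of descent.

The analysis is sound, needs no annotations and runs in exponential time. It accepts everything that the Jones–Bohr analysis accepts, and every simply typed program. It also accepts untyped encodings of modified bar recursion and of exhaustive search over Cantor space.

We determine its extensional power. The functions on numerals computed by accepted programs are exactly the provably total functions of second-order arithmetic, that is, the functions definable in System F. With the continuity mechanism removed they are exactly those of Peano arithmetic.

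## 1. Introduction

The size-change principle of Lee, Jones and Ben-Amram [14] proves termination by finding, in every infinite sequence of calls, a value that would shrink forever. Jones and Bohr [12] carried it to the untyped λ-calculus, where the shrinking values are closures. Their method raises the question of how far a type-free analysis can compete with type systems. They had conjectured that it accepts all simply typed terms, and they report Sereni's refutation.

This paper shows that a type-free size-change analysis can accept all simply typed terms and can certify as many number-theoretic functions as System F.

### Contribution of this paper

We add two arc labels to size-change graphs.

- The label $\uparrow$ says that a function $q$ is replaced by $\lambda y.\,q\,c$, where $c$ is a closure that may contain $y$.
- The label $!$ says that the call under examination sits inside an abstraction passed to $q$.

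Under conditions that the analysis checks, a thread with infinitely many labels of both kinds is as impossible as an infinite descent. We prove the following.

1. Acceptance of a program $P$ is decidable in time $2^{O(|P|^2)}$ and implies call-by-value termination on all its inputs (Theorems 4.5 and 5.7).
2. Programs accepted by Jones and Bohr are accepted, and so are simply typed programs (Propositions 6.1 and 6.2).
3. The untyped encoding of a system of simply typed recursion equations is accepted whenever its calls satisfy the new thread condition (Theorem 6.4). This covers modified bar recursion at all types and Berger's search algorithm. Mutual recursion and parameter exchange are allowed.
4. The functions on numerals computed by accepted programs are exactly those provably total in second-order arithmetic $Z_2$ (Theorem 7.1). Hence $Z_2$ cannot prove the analysis sound.

Item 4 is the main result. It concerns functions, and we do not claim to accept every term typable in System F. Such strength could be obtained artificially by making programs carry proofs. Here it comes from a thread condition on unannotated code.

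### 1.1 Related work

**Termination of untyped programs.** First-order size-change terminating programs compute the multiply recursive functions [1]. From [12] we take the regular input sets, the view of states as trees, and the rules that generate descending arcs. Sereni and Jones [18] extended that analysis to a fragment of ML, and Sereni [17] refined its control-flow analysis. Our abstract environments are a depth-one version of his depth-bounded environments.

**Termination of typed λ-calculi.** Our static abstractions are justified by Tait's computability method [21]. Using computability to avoid following calls to functional arguments is the idea behind static dependency pairs [9, 13] and Wahlstedt's work [24], both in typed settings. Reading flow sets as types goes back to Palsberg and O'Keefe [15].

**Circular proofs.** These use thread conditions of the same general form as size-change analysis. Circular System T has the strength of Peano arithmetic [7]. Curzi and Das [6] show that circular proofs with arbitrary positive inductive and coinductive types define the provably total functions of $\Pi^1_2\text{-CA}_0$. This is the largest class we know to have been established for a decidable thread condition. The class in Theorem 7.1 is strictly larger.

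**Bar recursion.** Bar recursion is due to Spector [20]. We use the variant of Berardi, Bezem and Coquand [2] and of Berger and Oliva [5]; Powell [16] compares the variants. The argument by dependent choice and continuity behind our Lemma 5.3 is the classical one for these schemes, and Tait [22] used infinite terms for it. Berger [4] derives normalisation from semantic totality, which must be proved separately for each recursive constant. Our addition is a finite graph criterion that discovers when the argument applies.

## 2. The call-by-value λ-calculus

### 2.1 Programs with regular inputs

As in [12], expressions have the syntax

$$e ::= x \mid A \mid e@e \mid \lambda x.e .$$

We often omit $@$. Each nonterminal $A$ has finitely many productions $A::=e$, where $e$ is not a nonterminal, and derives at least one pure term. The set $\mathit{fv}(e)$ consists of the variables free in some pure term derived from $e$.

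A *program* is a closed expression $P$ together with the productions reachable from it. Its total size is $|P|$. It *terminates* if every pure term derived from it has a call-by-value result.

A *subexpression* is an occurrence in $P$ or in a production. The finite set of subexpressions that are abstractions is $\Lambda$.

An *instance* of a subexpression is a finite tree obtained by unfolding it. Its nodes are labelled by subexpressions. A nonterminal node has one child $t$, an instance of one of its right-hand sides, and is written $A(t)$. We write $|t|$ for the number of nodes of $t$, and $\mathit{fv}(t)$ for the free variables of its root label.

### 2.2 States may be infinite trees

**Definition 2.1.** A *state* $t{:}\rho$ consists of an instance $t$ and a map $\rho$ from $\mathit{fv}(t)$ to values. A *value* is a state whose instance has an abstraction at its root. That abstraction is the *label* of the value.

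A state is thus a tree, with root $t$ and a $y$-child $\rho(y)$ for each $y\in\mathit{fv}(t)$. **This tree may be infinite.**

Environments are tacitly restricted to the free variables. For a value $f=\lambda x.t_0{:}\rho_0$, put $f\cdot w=t_0{:}\rho_0[x\mapsto w]$. Evaluation is given by finite derivations from the rules

$$\frac{}{v\Downarrow v}\ (v\text{ a value})\qquad \frac{}{x{:}\rho\Downarrow\rho(x)}\qquad \frac{t{:}\rho\Downarrow v}{A(t){:}\rho\Downarrow v}\qquad \frac{t_1{:}\rho\Downarrow f\quad t_2{:}\rho\Downarrow w\quad f\cdot w\Downarrow v}{t_1@t_2{:}\rho\Downarrow v}.$$

Evaluation is deterministic. On an instance of $P$ it is the usual environment semantics, apart from bindings that are never read, and it produces only finite trees. Infinite trees occur only in the soundness proof.

Two trees *agree to depth $d$* if their nodes of depth at most $d$ coincide.

**Lemma 2.2 (Continuity).** If $s\Downarrow u$ and $u$ is finite, there is a $d$ such that $s'\Downarrow u$ for every state $s'$ that agrees with $s$ to depth $d$.

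*Proof.* To every derivation of $s\Downarrow u$, with $u$ finite or not, we assign a number $k$ with this property: if $s'$ agrees with $s$ to depth $j+k$, then $s'$ has a result that agrees with $u$ to depth $j$.

Take $k=0$ for a value and $k=1$ for a variable. A nonterminal inherits the number of its premise. For an application whose premises have numbers $k_1,k_2,k_3$, take $\max(k_1,k_2)+k_3$. Then the operator values and the operand values agree to depth $j+k_3$, and so do the states $f\cdot w$.

For finite $u$, let $j$ be its height. ∎

## 3. An approach to termination without descent

Consider this form of modified bar recursion:

$$\mathit{br}(H,q,s)=q\,\big(\lambda k.\;H\,s\,(\lambda x.\;\mathit{br}(H,\ \lambda\alpha.\,q\,(x{::}\alpha),\ s*x))\big).\tag{1}$$

Here $q$ maps infinite sequences to numbers, $x{::}\alpha$ prefixes $x$ to $\alpha$, and $s*x$ appends $x$ to the finite sequence $s$. No parameter shrinks, and there is no base case.

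After $i$ recursive calls, the second parameter maps $\alpha$ to $q(x_1{::}\cdots{::}x_i{::}\alpha)$. Infinitely many calls would determine an infinite closure $x_1{::}x_2{::}\cdots$. If $q$ terminates on that closure, it inspects only a finite part. So for large $i$ the second parameter ignores its argument. But the next recursive call lies inside that argument, and is therefore never made.

To automate this reasoning we must do three things:

1. certify termination on suitable infinite closures;
2. trace the wrapping of $q$;
3. record that a call lies inside an argument of $q$.

For the first, we refrain from using descent into the closures concerned, so that termination has to be found for other reasons. The other two are handled by arc labels.

**Definition 3.1.** A *size-change graph* between two finite sets of parameters is a set of arcs $p\xrightarrow{X}q$ with $X\subseteq\{\downarrow,\uparrow,!\}$. We omit $X$ when it is empty. Composition is

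$$G;G'=\{\,p\xrightarrow{X\cup Y}r \mid p\xrightarrow{X}q\in G,\ q\xrightarrow{Y}r\in G'\,\}.$$

A *thread* in an infinite sequence of graphs is a connected sequence of arcs, one from each graph from some point on. It *progresses* if

- it carries $\downarrow$ infinitely often, or
- it carries each of $\uparrow$ and $!$ infinitely often.

## 4. Generating the graphs by abstract interpretation

### 4.1 Certificates

The algorithm searches for the following finite object. The programmer supplies no part of it.

**Definition 4.1.** A *certificate* consists of:

- a classification of each $\ell\in\Lambda$ as *inductive*, *coinductive* or *static*;
- a set $F(x)\subseteq\Lambda$ for each variable $x$;
- a set $R(\ell)\subseteq\Lambda$ for each static $\ell$.

Inductive and coinductive abstractions are called *dynamic*. Values are classified by their labels.

The *dependency graph* has vertex set $\Lambda$. A dynamic $\ell$ has an edge to each member of $F(y)$, for $y\in\mathit{fv}(\ell)$. A static $\ell=\lambda x.e$ has an edge to each member of $F(x)\cup R(\ell)$.

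The set $F(x)$ bounds the labels of the values of $x$, and $R(\ell)$ bounds the labels of the results of $\ell$. Inductive closures are treated as in [12]. Coinductive closures may be nested infinitely deeply. The body of a static abstraction is examined where its closure is created, instead of where it is called.

**Definition 4.2.** A *wrapper* is a static abstraction $\ell=\lambda y.\,z@c$, where $z\ne y$ is a variable and $c$ is a coinductive abstraction, such that:

- **(W1)** the members of $R(\ell)$, and all abstractions reachable from them in the dependency graph, are inductive;
- **(W2)** every static $\mu=\lambda x.e$ in $F(z)$ satisfies $c\in F(x)$ and $R(\mu)\subseteq R(\ell)$.

### 4.2 Approximate evaluation and calls

An *abstract state* is $e{:}\eta$, where $e$ is a subexpression and $\eta$ chooses $\eta(y)\in F(y)$ for each $y\in\mathit{fv}(e)$. An *abstract value* is an abstract state $\ell{:}\eta$ with $\ell$ dynamic, or a static $\ell$ without an environment. The *parameters* of either are $\epsilon$, which stands for the whole object, and the variables of its environment. Put

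$$\mathit{id}_e=\{y\to y\mid y\in\mathit{fv}(e)\},\qquad \mathit{sub}_e=\mathit{id}_e\cup\{\epsilon\xrightarrow{\downarrow}\epsilon\}.$$

**Definition 4.3.** The following rules derive *evaluations* $a\Downarrow v,G$ and *edges* $a\to a',G$. Here $a,a'$ must be abstract states and $v$ an abstract value.

- **(Value)** $\ell{:}\eta\Downarrow\ell{:}\eta,\ G$, with $\eta$ dropped on the right if $\ell$ is static. The graph $G$ is
  - $\mathit{id}_\ell\cup\{\epsilon\to\epsilon\}$ if $\ell$ is inductive;
  - $\{z\xrightarrow{\uparrow}\epsilon\}$ if $\ell$ is a wrapper $\lambda y.z@c$;
  - empty otherwise.
- **(Var)** $x{:}\eta\Downarrow v,\ G$ for every abstract value $v$ with label $\ell=\eta(x)$. The graph consists of $x\to\epsilon$ and, if $\ell$ is inductive, the arcs $x\xrightarrow{\downarrow}y$ for $y\in\mathit{fv}(\ell)$.
- **(Gram)** $A{:}\eta\to_n e{:}\eta,\ \mathit{sub}_e$ for each production $A::=e$.
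- **(Operator)** $e_1@e_2{:}\eta\to_r e_1{:}\eta,\ \mathit{sub}_{e_1}$.
- **(Operand)** $e_1@e_2{:}\eta\to_d e_2{:}\eta,\ \mathit{sub}_{e_2}$. If $e_2$ is a static abstraction and $e_1$ is a variable $z\in\mathit{fv}(e_2)$, the arc $z\to z$ of this edge is labelled $!$.
- **(Enter)** $\ell{:}\eta\to_s e{:}\eta[x\mapsto\mu],\ \mathit{id}_\ell$ for static $\ell=\lambda x.e$ and $\mu\in F(x)$.
- **(Call)** Suppose $e_1{:}\eta\Downarrow\ell{:}\eta_0,\ G_1$ with $\ell=\lambda x.e_0$ dynamic, and $e_2{:}\eta\Downarrow v,\ G_2$ with $v$ labelled $\mu$. Then
$$e_1@e_2{:}\eta\to_c e_0{:}\eta_0[x\mapsto\mu],\quad(\mathit{sub}_{e_1};G_1;K_1)\cup(\mathit{sub}_{e_2};G_2;K_2).$$
The graph $K_1$ is $\mathit{sub}_\ell$ if $\ell$ is inductive and $x\notin\mathit{fv}(e_0)$, and is $\mathit{id}_\ell$ otherwise. The graph $K_2$ is $\{\epsilon\to x\}$ if $x\in\mathit{fv}(e_0)$, and is empty otherwise.
- **(Result)** If $a\to_c a',G'$ or $a\to_n a',G'$, and $a'\Downarrow v,G$, then $a\Downarrow v,\ G';G$.
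- **(Static)** If $e_1{:}\eta\Downarrow\ell,\ G_1$ with $\ell$ static, then $e_1@e_2{:}\eta\Downarrow v,\ \emptyset$ for every abstract value $v$ with label in $R(\ell)$.

In particular, applying a static value produces no $c$-edge.

**Definition 4.4.** A program $P$ is *accepted* if it has a certificate satisfying the following conditions.

- **(C1)** For every abstract state $e_1@e_2{:}\eta$: if $e_1{:}\eta$ evaluates to a value labelled $\lambda x.e_0$, and $e_2{:}\eta$ to one labelled $\mu$, then $\mu\in F(x)$.
- **(C2)** If $\ell=\lambda x.e$ is static and some $e{:}\eta$ evaluates to a value labelled $\mu$, then $\mu\in R(\ell)$.
- **(C3)** No static abstraction lies on a cycle of the dependency graph.
- **(C4)** Every path of edges from $P{:}[\,]$ with infinitely many $c$-edges has a progressing thread.

Condition (C3) acts as an inferred type discipline on the static abstractions. Dynamic ones may still be applied to themselves.

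### 4.3 Acceptance is decidable

**Theorem 4.5.** Acceptance is decidable in time $2^{O(|P|^2)}$.

*Proof.* The numbers of certificates, abstract states and graphs are all at most $2^{O(|P|^2)}$. For each certificate, saturate the rules and check (C1)–(C3).

For (C4) we adapt the test of [14]. Compute the composite graphs of all finite paths, recording their endpoints and whether they contain a $c$-edge. We claim that (C4) is equivalent to this condition:

> Whenever a reachable cycle containing a $c$-edge has a composite $G$ with $G;G=G$, there is an arc $p\xrightarrow{X}p$ in $G$ with ${\downarrow}\in X$ or $\{\uparrow,!\}\subseteq X$.

Assume the condition, and cut an infinite path after each of its infinitely many $c$-edges. By Ramsey's theorem, a tail of the path splits into cycles with one common idempotent composite. The arc given by the condition yields a progressing thread.

Conversely, assume (C4) and repeat such a cycle forever. A progressing thread meets some parameter $p$ at infinitely many boundaries between repetitions. A long enough stretch between two such meetings gives the required arc in a power of $G$, which equals $G$. ∎

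## 5. Accepted programs terminate

Fix a certificate satisfying (C1)–(C4).

### 5.1 Good values and their sizes

The *dynamic part* of a dynamic value consists of the nodes that are dynamic and have only dynamic ancestors.

**Definition 5.1.** A static value $f$ with label $\ell=\lambda x.e$ is *good* if, for every good $w$ with label in $F(x)$, the state $f\cdot w$ evaluates to a good value with label in $R(\ell)$.

A dynamic value is *good* if:

- **(G1)** every $y$-child of a node of its dynamic part has its label in $F(y)$;
- **(G2)** every static child of such a node is good;
- **(G3)** its dynamic part contains no infinite downward path made only of inductive nodes.

A state $t{:}\rho$ is *admissible* if each $\rho(y)$ is good and has its label in $F(y)$.

The definition is not circular. Let the *level* of $\ell$ be the largest number of static abstractions on a dependency path starting at $\ell$. It is finite by (C3). The static clause refers to strictly lower levels. Given (G1), the dynamic clause refers only to static values of the same or a lower level.

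A dynamic value is good exactly when it is admissible as a state. Replacing the values in an environment by their labels turns an admissible state $s$ into an abstract state $\hat s$. It also turns a good value $v$ into an abstract value $\hat v$, the environment being dropped if $v$ is static.

For an admissible state put

$$\|t{:}\rho\|=|t|+\max_y\mathit{size}(\rho(y)),\qquad \max\emptyset=0 .$$

For a good value $v$, put $\mathit{size}(v)=\|v\|$ if $v$ is inductive, and $\mathit{size}(v)=0$ otherwise. The recursion is well-founded by (G3), so these are natural numbers.

### 5.2 Repeated wrapping ends in constants

**Definition 5.2.** Write $f\leadsto g$ if $g=t{:}\rho$ is a good value, is admissible as a state, is labelled by a wrapper $\lambda y.z@c$, and has $\rho(z)=f$.

A static value $f$ with label $\ell$ is *constant* if there is a good $u$ with label in $R(\ell)$ such that $f\cdot w\Downarrow u$ for **every** value $w$, good or not.

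**Lemma 5.3.** If $g_0\leadsto g_1\leadsto g_2\leadsto\cdots$, then all but finitely many $g_i$ are constant.

*Proof.* For $i\ge1$ write $g_i=\lambda y_i.z_i@t_i:\rho_i$, with label $\ell_i$, and put

$$C_i[w]=t_i{:}\rho_i[y_i\mapsto w].$$

This is a coinductive value. For $i\geq 2$ and any value $w$, the evaluation rules give

$$g_i\cdot w\Downarrow u\iff g_{i-1}\cdot C_i[w]\Downarrow u.\tag{2}$$

Define trees $w_2,w_3,\dots$ by $w_i=C_i[w_{i+1}]$. These equations have a unique solution, because $w_{i+1}$ occurs, if at all, strictly below the root of $w_i$. Admissibility of $g_i$ gives $\ell_{i-1}\in F(z_i)$. So by (W2) the label of $w_i$ lies in $F(y_{i-1})$.

The value $w_2$ is good. Every child of $w_i$ is either $w_{i+1}$, whose label is in $F(y_i)$, or a good value $\rho_i(y)$ with label in $F(y)$. This gives (G1) and (G2). An infinite path either stays among the coinductive roots of the $w_i$ or enters one of these good values. This gives (G3).

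Since $g_1$ is good, $g_1\cdot w_2\Downarrow u$ for a good $u$ with label in $R(\ell_1)$. By (W1) and (G1), all nodes of $u$ are inductive. By (G3) and König's lemma, $u$ is finite. Let $d$ be the depth given by Lemma 2.2.

For $i>d+1$ and any value $w$, the state $g_1\cdot C_2[\cdots C_i[w]\cdots]$ agrees with $g_1\cdot w_2$ to depth $d$. It therefore evaluates to $u$, and (2) gives $g_i\cdot w\Downarrow u$. Finally, $R(\ell_1)\subseteq R(\ell_i)$ by (W2). ∎

### 5.3 The graphs safely describe checked evaluation

**Definition 5.4.** *Checked evaluation* $\Downarrow^{\circ}$ is the least relation closed under the following rules.

- **(a)** The ordinary rules for variables, for nonterminals, and for applications whose operator value is dynamic, with checked premises.
- **(b)** $v\Downarrow^\circ v$ if $v$ is good.
- **(c)** $t_1@t_2{:}\rho\Downarrow^\circ u$ if $t_1{:}\rho\Downarrow^\circ f$ with $f$ static, $t_2{:}\rho\Downarrow^\circ w$, and $f\cdot w\Downarrow u$.
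- **(d)** $z@t_2{:}\rho\Downarrow^\circ u$ if $t_2$ is an instance of a static abstraction and $\rho(z)$ is constant with result $u$.

Every checked evaluation is an ordinary evaluation. Rule (d) lets a constant function receive a closure that has not been shown good.

We next interpret arcs. For an admissible state or good result $s=t{:}\rho$, the parameter $y$ denotes the tree $s(y)=\rho(y)$, and $\epsilon$ denotes $s(\epsilon)=s$. The *weight* of $y$ is $\mathit{size}(\rho(y))$. The weight of $\epsilon$ is $\|s\|$ at a state and $\mathit{size}(s)$ at a result.

A graph is *safe* for $(s,s')$ if each of its arcs $p\xrightarrow{X}q$ satisfies two conditions:

- the weight of $p$ in $s$ is at least the weight of $q$ in $s'$, and is greater if ${\downarrow}\in X$;
- if ${\downarrow}\notin X$, then $s(p)\leadsto^k s'(q)$ for some $k\ge0$, with $k\ge1$ if ${\uparrow}\in X$.

Safety is preserved by union and composition.

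**Lemma 5.5 (Safety).** Let $s$ be admissible.

1. If $s\Downarrow^\circ v$, then $v$ is good and $\hat s\Downarrow\hat v,G$ for some $G$ safe for $(s,v)$.
2. Let $s$ be an application whose operator and operand have checked values $f$ and $w$. If $f$ is static, then $s$ has a checked value. If $f$ is dynamic, then $s'=f\cdot w$ is admissible, and $\hat s\to_c\hat s',G$ for some $G$ safe for $(s,s')$.

The proof is in Appendix A.

### 5.4 Failure is sequential

Call a state *bad* if it is admissible and has no checked value.

**Lemma 5.6.** For every bad $s$ there are a bad $s'$ and an edge $\hat s\to\hat s',G$ such that:

1. $G$ is safe for $(s,s')$;
2. if an arc of $G$ from $z$ carries $!$, then $s(z)$ is not constant;
3. unless the edge is a $c$-edge, the instance of $s'$ is smaller than that of $s$.

*Proof.* Admissible variables and dynamic abstractions have checked values. Three cases remain.

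If $s=A(t){:}\rho$, take $s'=t{:}\rho$ and use (Gram).

Suppose $s$ is a static value with label $\ell=\lambda x.e$. By rule (b) it is not good. Choose a good $w$ with label in $F(x)$ that witnesses this, and let $s'=s\cdot w$. This state is admissible. A checked value of $s'$ would be good by Lemma 5.5, and would have its label in $R(\ell)$ by (C2). That contradicts the choice of $w$. So $s'$ is bad, and (Enter) supplies the edge.

Suppose $s=t_1@t_2{:}\rho$.

- If $t_1{:}\rho$ is bad, use (Operator).
- Otherwise, if $t_2{:}\rho$ is bad, use (Operand). If this edge carries $!$ at $z$, then $\rho(z)$ is not constant, since rule (d) would otherwise evaluate $s$.
- Otherwise both have checked values, $f$ and $w$. By Lemma 5.5(2), $f$ is dynamic and there is a safe $c$-edge to the admissible state $f\cdot w$. That state is bad by rule (a).

The graphs of (Gram), (Enter), (Operator) and (Operand) are safe by the definition of weight, and these steps shrink the instance. Only (Operand) edges carry $!$. ∎

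**Theorem 5.7 (Soundness).** Every accepted program terminates.

*Proof.* Let $t$ be an instance of $P$. We show that $s_0=t{:}[\,]$ has a checked value.

Otherwise, Lemma 5.6 and dependent choice give bad states $s_0,s_1,\dots$ and a corresponding path of edges. By part 3 of that lemma, the path has infinitely many $c$-edges. By (C4) it has a progressing thread.

The weights along this thread are natural numbers and never increase. So $\downarrow$ occurs only finitely often, and both $\uparrow$ and $!$ occur infinitely often.

After the last $\downarrow$, safety places the trees on the thread along an infinite chain $g_0\leadsto g_1\leadsto\cdots$, at positions tending to infinity. By Lemma 5.3 they are eventually all constant. This contradicts Lemma 5.6(2) at any later arc carrying $!$. ∎

## 6. Some examples

### 6.1 Two classes of accepted programs

**Proposition 6.1.** Suppose every infinite call sequence from $P$ in the approximate semantics of [12] has an infinitely descending thread. Then $P$ is accepted.

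*Proof.* Make every abstraction inductive. Let $F(x)$ contain the occurrences of those abstractions to which $x$ evaluates in that semantics.

By induction, erasing abstract environments turns each of our derivations into one of theirs. Each arc of their graph has a counterpart in ours, which carries $\downarrow$ if theirs does. For (Call), our two composites give their graphs $G_1^{-\epsilon/\lambda x.e_0}$ and $G_2^{\epsilon\mapsto x}$.

Their variable rule now gives (C1), and the hypothesis gives (C4). Conditions (C2) and (C3) are vacuous. ∎

Call a program *simply typed* if its variables and nonterminals can each be given one simple type so that $P$ and all productions are well typed. This includes every closed simply typable term whose bound variables are distinct.

**Proposition 6.2.** Every simply typed program is accepted.

*Proof.* Make every abstraction static. Let $F(x)$ be the abstractions with the type of $x$, and $R(\lambda x.e)$ those with the type of $e$. Abstract evaluation preserves types, which gives (C1) and (C2). Dependency edges lead to smaller types, which gives (C3). There are no $c$-edges. ∎

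### 6.2 Recursion equations

We now give a test that can be applied by hand. Types are built from $\mathsf{nat}$ by $\to$. A *system* is a list of simply typed equations $h_i(\vec x_i)=e_i$, for $1\le i\le m$. Each $\vec x_i$ is nonempty and includes the free variables of $e_i$. Expressions are

$$e::=x\mid\lambda x.e\mid e\,e\mid 0\mid S\,e\mid h_i(e,\dots,e)\mid(\mathsf{case}\ x\ \mathsf{of}\ 0\Rightarrow e;\ S\,y\Rightarrow e)\mid x{::}\alpha .$$

Here $x{::}\alpha$, for variables $x:\sigma$ and $\alpha:\mathsf{nat}\to\sigma$, means $\lambda k.\,\mathsf{case}\ k\ \mathsf{of}\ 0\Rightarrow x;\ S\,j\Rightarrow\alpha\,j$. Parameters and bound variables are tacitly renamed apart. A system denotes its least solution in Scott's model over the flat domain of natural numbers.

**Definition 6.3.** The graph of a call occurring in $e_i$ has the following arcs, from a parameter $x$ of $h_i$ to a parameter $z$ of the called function:

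- $x\to z$, if the argument for $z$ is $x$;
- $x\xrightarrow{\downarrow}z$, if that argument is the variable $y$ bound by a $\mathsf{case}$ on $x$;
- $x\xrightarrow{\uparrow}z$, if that argument is $\lambda\alpha.\,x\,(u{::}\alpha)$ and $x$ has a type $(\mathsf{nat}\to\sigma)\to\mathsf{nat}$.

If the call lies inside the abstraction in a subterm $x\,(\lambda v.e)$, then $!$ is added to the arcs from $x$. The system is *valid* if every infinite sequence of consecutive calls has a progressing thread.

We translate systems into the pure calculus, using Scott numerals for numbers and self-application for recursion. Put

$$\ulcorner0\urcorner=\lambda\mathsf a.\lambda\mathsf b.\mathsf a,\qquad\ulcorner n+1\urcorner=\lambda\mathsf a.\lambda\mathsf b.\,\mathsf b\ulcorner n\urcorner,\qquad\mathit{succ}=\lambda\mathsf n.\lambda\mathsf a.\lambda\mathsf b.\,\mathsf b\,\mathsf n .$$

The input grammar is $N::=\ulcorner0\urcorner\mid\mathit{succ}@N$. Its $n$-th term $\underline n$ evaluates to $\ulcorner n\urcorner$.

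The translation $e^\bullet$ preserves variables, abstraction and application, and expands $x{::}\alpha$ as above. Its other clauses are

$$0^\bullet=\ulcorner0\urcorner,\qquad(S\,e)^\bullet=\mathit{succ}\ e^\bullet,\qquad h_i(\vec e\,)^\bullet=h_i\,h_1\cdots h_m\,\vec e^{\,\bullet},$$

$$(\mathsf{case}\ x\ \mathsf{of}\ 0\Rightarrow e;\ S\,y\Rightarrow e')^\bullet=x\ (\lambda\vec z.e^\bullet)\ (\lambda y.\lambda\vec z.e'^\bullet)\ \vec z .$$

The $h_i$ are now λ-variables. The list $\vec z$ contains, once each, $x$ and all free variables of $e^\bullet$ and $e'^\bullet$ other than $y$. Finally put

$$D_i=\lambda h_1\dots h_m.\lambda\vec x_i.\,e_i^\bullet,\qquad M=(\lambda h_1\dots h_m.\ h_1\,h_1\cdots h_m)\,D_1\cdots D_m .$$

**Theorem 6.4.** Let a valid system have $h_1:\mathsf{nat}\to\mathsf{nat}$.

1. The program $M@N$ is accepted. If the system does not use $::$, no coinductive abstractions are needed.
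2. If $h_1(n)=k$ in Scott's model, then $M@\underline n$ evaluates to $\ulcorner k\urcorner$.

The proof is in Appendix B. Each of the following groups of equations is valid, and stays valid when a main equation that calls it is added.

### 6.3 Gödel's recursor and bar recursion

The recursor at any type is

$$\mathit{rec}(z,g,n)=\mathsf{case}\ n\ \mathsf{of}\ 0\Rightarrow z;\ S\,m\Rightarrow g\ m\ \mathit{rec}(z,g,m).$$

Its call has the arc $n\xrightarrow{\downarrow}n$. The recursive call of equation (1) has the arc $q\xrightarrow{\uparrow,!}q$.

### 6.4 Exhaustive search over Cantor space

Berger's algorithm [3, 8] decides whether a total $\{0,1\}$-valued functional $p$ takes the value $1$ on some infinite binary sequence. It can be written as follows.

$$\begin{aligned}\mathit{exists}(p)&=p\,(\lambda n.\,\mathit{find}(p,n))\\ \mathit{try}(p,x)&=\mathit{exists}(\lambda\alpha.\,p\,(x{::}\alpha))\\ \mathit{find}(p,n)&=\mathit{next}(p,n,\mathit{try}(p,S\,0))\\ \mathit{next}(p,n,x)&=\mathsf{case}\ n\ \mathsf{of}\ 0\Rightarrow x;\ S\,m\Rightarrow\mathit{find}(\lambda\alpha.\,p\,(x{::}\alpha),m)\end{aligned}$$

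Every call has an arc from $p$ to $p$.

**Case 1:** A call sequence visits $\mathit{exists}$ infinitely often. The thread of $p$ carries $\uparrow$ on entering it and $!$ on leaving it, so this thread progresses.

**Case 2:** The sequence eventually alternates between $\mathit{find}$ and $\mathit{next}$. Then $n$ descends infinitely.

### 6.5 Parameter exchange

Consider

$$\mathit{duel}(H,p,q)=p\,\big(\lambda k.\,H\,(\lambda x.\,\mathit{duel}(H,\ \lambda\alpha.\,q\,(x{::}\alpha),\ p))\big).$$

One function is wrapped and a different one is applied. The arcs $p\xrightarrow{!}q$ and $q\xrightarrow{\uparrow}p$ alternate along a progressing thread.

### 6.6 The restrictions are needed

Neither label suffices alone. The equation $h(p,x)=h(\lambda\alpha.p(x{::}\alpha),x)$ has only $\uparrow$, and it always diverges. The equation $h(p)=p(\lambda k.h(p))$ has only $!$, and it diverges for $p=\lambda\alpha.\alpha\,0$.

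Condition (W1), which makes results finite, is also needed. Take $p:(\mathsf{nat}\to\mathsf{nat})\to\mathsf{nat}\to\mathsf{nat}$ and

$$h(p,x,d)=p\,\big(\lambda k.\,h(\lambda\alpha.p(x{::}\alpha),x,S\,d)\big)\ d .$$

Without (W1) both labels would be present. Yet $h(\lambda\alpha.\alpha,0,0)$ diverges, because each call asks for the first element beyond the current prefix.

## 7. The functions computed by accepted programs

A closed pure term $M$ *defines* $\varphi:\mathbb N\to\mathbb N$ if $M@N$ is accepted and $M@\underline n$ evaluates to $\ulcorner\varphi(n)\urcorner$ for every $n$. A function is *provably total* in a theory if it is computed by an algorithm that the theory proves to halt on all inputs.

**Theorem 7.1.**

1. A function is definable if and only if it is provably total in $Z_2$.
2. A function is definable using a certificate without coinductive abstractions if and only if it is provably total in Peano arithmetic.

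By Girard's theorem [10, Ch. 15], the functions in part 1 are those definable in System F. By the proof of Proposition 6.1, part 2 bounds the power of the Jones–Bohr analysis.

We use three published results.

**(A)** Every function provably total in Peano arithmetic is denoted by a closed term of System T [11].

**(B)** Extend T by constants $\Phi$, one for each type $\sigma$, with the equation

$$\Phi(Y,H,s)=Y\big(s*\lambda k.\,H\,s\,(\lambda x.\,\Phi(Y,H,s*x))\big).\tag{3}$$

Here $s$ is a finite sequence over $\sigma$, $*$ is concatenation, and $Y$ returns a number. Let $\varphi$ be provably total in classical finite-type arithmetic with dependent choice, a theory that contains $Z_2$. Then some closed term denotes $\varphi$ in the total continuous functionals, when the constants are interpreted by solutions of (3). This is the extraction theorem of Berger and Oliva [5]. They overwrite an initial segment where we concatenate, which makes no difference for a constant tail.

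As usual, products and finite sequences are coded in the types built from $\mathsf{nat}$ by $\to$ [23]. The total continuous functionals are the total elements of Scott's model, taken up to extensional equality.

**(C)** Adding dependent choice for all second-order formulas to $Z_2$ yields no new arithmetical theorems [19, §VII.6]. Also, $\mathrm{ACA}_0$ is conservative over Peano arithmetic [19, §IX.1].

*Proof of Theorem 7.1.*

**Provably total functions are definable.** We first check that $\mathit{br}$, defined by (1), is total in Scott's model.

Suppose $\mathit{br}(H,q,s)=\bot$ for total arguments. Then the argument passed to $q$ in (1) is not total. So $\mathit{br}(H,\lambda\alpha.q(x_1{::}\alpha),s*x_1)=\bot$ for some total $x_1$. Repeating this gives a total sequence $x_1,x_2,\dots$. By continuity, $q(x_1{::}\cdots{::}x_i{::}\bot)$ is defined for some $i$. Then the $i$-th call is defined, a contradiction.

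Put

$$\Phi(Y,H,s)=\mathit{br}(H,\ \lambda\alpha.Y(s*\alpha),\ s).$$

This functional is total. It satisfies (3) because $s*(x{::}\alpha)=(s*x)*\alpha$.

Now let $\varphi$ be provably total in $Z_2$, and take the term $t$ given by (B). Replace each constant $\Phi$ by this definition, and each recursor by $\lambda z\,g\,n.\,\mathit{rec}(z,g,n)$. The operations on finite sequences are terms of T and are treated in the same way.

Form the system consisting of $h_1(n)=t\,n$ and the finitely many typed copies of $\mathit{br}$ and $\mathit{rec}$ that are used. An infinite call sequence eventually repeats the recursive call of a single copy. So the system is valid by Section 6.3. Since $h_1$ denotes $\varphi$, Theorem 6.4 shows that $\varphi$ is definable.

For Peano arithmetic use (A) instead. The resulting system contains neither $\mathit{br}$ nor $::$.

**Definable functions are provably total.** Fix $M$ and a certificate for $M@N$. We formalise Section 5 for this one certificate.

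A state is coded by a set of numbers listing its nodes. Every state in a derivation from $s$ is a finite tree with subtrees of $s$ attached at its leaves. So derivations are coded by numbers relative to $s$, and evaluation is arithmetical in the codes.

The certificate has a fixed finite number of levels. Definition 5.1 therefore unfolds to a single second-order formula, with set quantifiers for the arguments $w$ at each level. Admissibility, constancy, $\leadsto$, checked evaluation and safety are then also second-order formulas.

Conditions (C1)–(C3) and the cycle test of Theorem 4.5 are true finite statements, hence provable. Condition (C4) follows from that test by Ramsey's theorem for pairs, which is available in $\mathrm{ACA}_0$.

The proofs of Lemmas 2.2, 5.3, 5.5 and 5.6 use only induction, comprehension and König's lemma. Theorem 5.7 adds dependent choice for a second-order formula. So $Z_2$ with dependent choice proves that $M@\underline n$ terminates for all $n$. This statement is arithmetical, so by (C) it is provable in $Z_2$.

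Suppose now that the certificate has no coinductive abstractions. Then there are no wrappers and no labels $\uparrow$, and Lemma 5.3 is not needed. The rest of Section 5 holds with all trees taken to be finite. States are then numbers, goodness is arithmetical, and the next bad state can be chosen as the least one. The proof goes through in $\mathrm{ACA}_0$, and (C) transfers its conclusion to Peano arithmetic. ∎

**Corollary 7.2.** The true arithmetical statement "every accepted program terminates" is not provable in $Z_2$.

*Proof.* Enumerate the closed pure terms as $M_0,M_1,\dots$. Let $\delta(n)=k+1$ if $M_n@N$ is accepted and $M_n@\underline n$ evaluates to $\ulcorner k\urcorner$, and let $\delta(n)=0$ otherwise. Acceptance is decidable, so a proof of the statement would make $\delta$ provably total. By Theorem 7.1 some $M_n$ would define $\delta$, giving $\delta(n)=\delta(n)+1$. ∎

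## 8. Concluding matters

Because closures are trees, they have a subtree order, which Jones and Bohr used. They also have limits. Tracking both in size-change graphs gives a decidable, type-free analysis that certifies exactly the number-theoretic functions of System F. Theorem 7.1(2) shows that the limits account for the whole step from Peano arithmetic to $Z_2$.

The analysis has not been implemented, and enumerating certificates would be too slow in practice. Wrappers are recognised by their syntactic form. A natural next problem is to handle recursion that updates a partial function in arbitrary order, such as the symmetric functional of [2]. The limit object need not be total there, so Lemma 5.3 does not apply as it stands.

## Appendix A. Proof of Lemma 5.5

We first derive part 2 from part 1 for the operator and the operand. So suppose $f$ and $w$ are good, and that their abstract evaluations have safe graphs $G_1$ and $G_2$. Let $f$ have label $\ell=\lambda x.e_0$. By (C1), the label of $w$ lies in $F(x)$.

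If $f$ is static, its goodness gives $f\cdot w\Downarrow u$ with $u$ good and labelled in $R(\ell)$. Rule (c) then applies.

If $f$ is dynamic, it is admissible as a state, and hence so is $f\cdot w$. Rule (Call) gives the edge. Its graph is built by composition and union from $G_1$, $G_2$ and the following safe graphs.

- The graphs $\mathit{sub}_{e_1}$ and $\mathit{sub}_{e_2}$ are safe, because the instance shrinks and the environment is restricted.
- $K_1$ is safe for $(f,f\cdot w)$. The variables of $\mathit{fv}(\ell)$ keep their values. If $\ell$ is inductive and $x\notin\mathit{fv}(e_0)$, then $\mathit{size}(f)=\|f\|>\|f\cdot w\|$.
- $K_2$ is safe for $(w,f\cdot w)$, because $x$ is bound to $w$.

We now prove part 1 by induction on the checked derivation.

*Variable.* The result $\rho(x)$ is good by admissibility. If it is inductive, its children have smaller size. So the graph of (Var) is safe.

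*Nonterminal.* Compose the graph of (Gram) with the graph from the induction hypothesis, using (Result).

*Application with a dynamic operator.* The induction hypothesis for the first two premises and the argument above give a safe $c$-edge to the admissible state $f\cdot w$. Apply the hypothesis to the third premise and use (Result).

*Rule (b).* The result $v$ is good by the side condition. If it is inductive, the graph of (Value) relates equal trees of equal weight. If it is labelled by a wrapper $\lambda y.z@c$, then $\rho(z)\leadsto v$, because $v$ is both good and admissible. Also $\mathit{size}(v)=0$, so $z\xrightarrow{\uparrow}\epsilon$ is safe. In the remaining cases the graph is empty.

*Rule (c).* By the argument above and determinism, the result is good and labelled in $R(\ell)$. Use (Static), whose graph is empty.

*Rule (d).* By the definition of constancy, the result is good and labelled in $R(\ell)$, where $\ell$ labels $\rho(z)$. Use (Var) and (Static). ∎

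## Appendix B. Proof of Theorem 6.4

**The certificate.** Make the outer abstraction $\lambda k$ of each $(x{::}\alpha)^\bullet$ coinductive. Make the images of the abstractions written in the source static. Make all other abstractions inductive.

Let $V(\mathsf{nat})$ consist of the occurrences of $\ulcorner0\urcorner$ and of $\lambda\mathsf a.\lambda\mathsf b.\mathsf b\,\mathsf n$. Let $V(\sigma\to\tau)$ consist of the static and coinductive abstractions of source type $\sigma\to\tau$. Define:

- $F(x)=V(\sigma)$ for each source variable $x:\sigma$, including the variables $k,j$ of each expansion of $::$;
- $F(\mathsf n)=V(\mathsf{nat})$ and $F(h_i)=\{D_i\}$;
- $F(\mathsf a)$ as the set of all first branches $\lambda\vec z.e^\bullet$;
- $F(\mathsf b)$ as the set of all second branches $\lambda y.\lambda\vec z.e'^\bullet$;
- $R(\ell)=V(\tau)$ for static $\ell$ of type $\sigma\to\tau$.

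**Two observations on abstract evaluation.**

(i) Consider a derivation of a $c$-edge from $E\,E_1\cdots E_r$ in which $E$ evaluates to $\lambda z_1\dots\lambda z_r.e$. Assume that these $r$ abstractions are inductive and that the $z_i$ are distinct. Then each proper prefix $E\,E_1\cdots E_i$ evaluates to $\lambda z_{i+1}\dots\lambda z_r.e$, and the edge leads to $e$. Its graph contains:

- every arc $x\xrightarrow{X}y$ between variables in the graph for $E$;
- the arc $x\xrightarrow{X}z_i$, whenever $x$ is a variable, the graph for $E_i$ contains $x\xrightarrow{X}\epsilon$, and $z_i\in\mathit{fv}(e)$.

This follows by induction on $r$ from (Call), (Value) and (Result).

(ii) Let $B_0$ and $B_1=\lambda y.B_1'$ be the branches of a translated $\mathsf{case}$ on $x$. The label of $x$ is in $V(\mathsf{nat})$. So a $c$-edge from $x\,B_0\,B_1$ leads either to $\mathsf a$ with $\eta(\mathsf a)=B_0$, or to $\mathsf b\,\mathsf n$ with $\eta(\mathsf b)=B_1$. Hence $x\,B_0\,B_1$ evaluates only to $B_0$ or $B_1'$. The abstract environments thus keep different $\mathsf{case}$ expressions apart.

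In the second alternative, if $y$ is free in $B_1'$, the arcs $x\xrightarrow{\downarrow}\mathsf n$ and $\mathsf n\to y$ compose. By (i), a $c$-edge from the whole translated $\mathsf{case}$ leads to one of its own branch bodies. It has the arc $z\to z$ for each $z$ in $\vec z$ that is free there, and the arc $x\xrightarrow{\downarrow}y$ if $y$ is free there.

**Conditions (C1) and (C2).** We claim that if $e$ has source type $\tau$, every abstract result of $e^\bullet$ has its label in $V(\tau)$. Use induction on the size of the derivation.

The claim is immediate for variables, abstractions, $0$, $S$ and $::$. For calls and $\mathsf{case}$ expressions, (i) and (ii) reduce it to a smaller derivation for an expression of the same type. In a source application the operator has its label in some $V(\sigma\to\tau)$. If that label is static, (Static) gives a result in $V(\tau)$. If it is coinductive, the $c$-edge leads to a translated $\mathsf{case}$ of type $\tau$. In the same way, $N$ and $M@N$ have results only in $V(\mathsf{nat})$.

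The claim gives (C2). It also gives (C1) wherever a source variable or $\mathsf n$ receives an argument, since by (i) and (ii) the argument has that variable's type. In the remaining applications, $h_i$ receives $D_i$, $\mathsf a$ receives a first branch, and $\mathsf b$ receives a second branch.

**Condition (C3).** Every static abstraction lies in some $V(\tau)$. A dependency edge from a member of $V(\tau)$ leads into $V(\tau')$, where $\tau'$ is a subterm of the type $\tau$. It is a proper subterm if the edge starts at a static abstraction. So no such abstraction lies on a cycle.

**Condition (C4).** Variables and dynamic abstractions have no outgoing edges. A $c$-edge from a partial application as in (i), or from an application of $\mathit{succ}$ or of a numeral, can be followed by only finitely many edges. A path inside the grammar for $N$ has only finitely many $c$-edges.

So a path with infinitely many $c$-edges reaches $e_1^\bullet$. From a translated expression it proceeds, possibly along an application spine, in one of three ways:

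1. to the translation of an immediate subexpression;
2. by the final $c$-edge of a call, to some $e_j^\bullet$;
3. by a $c$-edge into the body of a coinductive abstraction.

After a step of the third kind, the path stays in such bodies, passing each time through the branch $\alpha\,j$. It then has the progressing thread $k\xrightarrow{\downarrow}j\to k\xrightarrow{\downarrow}\cdots$.

Otherwise the path follows an infinite sequence of source calls. By validity this sequence has a progressing thread. We lift each arc $x\xrightarrow{X}z$ of that thread to the corresponding segment of the path.

The variable $x$ is free in every expression on the way down to the call, or down to the $\mathsf{case}$ on $x$ if ${\downarrow}\in X$. So the edges on the way preserve it. In the latter case (ii) supplies $x\xrightarrow{\downarrow}y$, and $y$ is preserved from there on. If $X$ contains $!$, the path takes the (Operand) edge of a subterm $x\,(\lambda v.e)^\bullet$, which supplies that label.

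The argument for $z$ is a variable or the translation of $\lambda\alpha.x\,(u{::}\alpha)$. A variable evaluates with an arc to $\epsilon$. The translation of $\lambda\alpha.x\,(u{::}\alpha)$ is a wrapper:

- (W1) holds because its result set is $V(\mathsf{nat})$, whose members are inductive and have edges only into $V(\mathsf{nat})$.
- (W2) holds because every member of $F(x)$ has the type $(\mathsf{nat}\to\sigma)\to\mathsf{nat}$.

It therefore evaluates with the arc $x\xrightarrow{\uparrow}\epsilon$.

The parameter $z$ is free in the called body, because the source thread continues from it. By (i), the final $c$-edge carries the arc on to $z$. The lifted thread has all the labels of the source thread, so it progresses. This proves part 1.

**The value.** Relate elements of Scott's model to closed pure terms as follows.

- At $\mathsf{nat}$, put $d\lhd E$ if $d=\bot$ or $E=_\beta\ulcorner d\urcorner$.
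- At function types, put $d\lhd E$ if $d'\lhd E'$ implies $d(d')\lhd E\,E'$.

For fixed $E$, the relation holds of $\bot$ and is closed under directed suprema. It is also invariant under β-conversion of $E$.

Suppose the interpretation of each $h_i$ is related to $D_i\,D_1\cdots D_m$. By induction on $e$, the denotation of $e$ is related to $e^\bullet[\vec D/\vec h]$, under related substitutions for its free variables. In the $\mathsf{case}$ clause, either the tested number is $\bot$, and so is the denotation, or the term converts to the selected branch. Induction on the fixed-point approximants now shows that the denotation of $h_1$ is related to $M$.

Hence $h_1(n)=k$ implies $M\,\underline n=_\beta\ulcorner k\urcorner$. By the proof of Theorem 5.7 and by Lemma 5.5, $M@\underline n$ evaluates to a good value with label in $V(\mathsf{nat})$. By (G1) and (G3), this value is a finite chain of successor closures ending in zero, so it represents a numeral $\ulcorner k'\urcorner$. Evaluation preserves β-equality, and the Church–Rosser theorem gives $k'=k$. ∎
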